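# Optimal Cross-regularization: The Exact Approximation Ratio of Black-Box Tuning for Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-regularization tunes $k$ regularizers of a $d$-dimensional model during one training run, using $m$ validation samples. We determine how close it comes to the globally best hyperparameters when the penalized training objective and the population validation loss are smooth and strongly convex, with condition numbers $\kappa$ and $K$. If $(\sqrt\kappa-1)(\sqrt K-1)<2$, an averaged form of the method attains the best excess risk up to a factor $(1+\varepsilon)\Gamma(\kappa,K)$, which we give in closed form. For gradient noise of directional variance $\sigma^2$, the remainder is $O(k\sigma^2/m)$ plus a geometrically decaying term. The factor $\Gamma$ is optimal in the black-box model. Any tuner that guarantees a smaller factor needs $e^{\Omega(k)}$ queries, even if each query is a complete training run, or has remainder $\Omega(d\sigma^2/m)$. If $(\sqrt\kappa-1)(\sqrt K-1)\ge2$, the same lower bound holds for every finite factor.

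## 1 Introduction

Exhaustive cross-validation over $k$ regularization parameters is statistically cheap, but its cost in training runs is exponential in $k$. Gradient-based tuning avoids this cost, but the validation objective is nonconvex in the hyperparameters, and the general theory promises only stationary points. Brito [1] proposed cross-regularization as a way to get the cross-validation optimum from a single run, with a validation cost governed by $k$ and not by the model dimension. We ask how much of this any method can deliver.

For smooth strongly convex problems the answer is a single number. Let $\kappa$ be the condition number of the penalized training objective, and $K$ that of the population validation loss. Put

$$
\omega=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\Gamma=\begin{cases}\left(\dfrac{1+K\omega^2}{1-K\omega^2}\right)^{2}&\text{if }K\omega^2<1,\\[2mm] \infty&\text{otherwise.}\end{cases}\tag{1}
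$$

The condition $K\omega^2<1$ is equivalent to $(\sqrt\kappa-1)(\sqrt K-1)<2$. Write $\mathrm{OPT}$ for the excess risk of the best hyperparameters and $\sigma^2$ for the directional variance of a validation gradient. We prove two matching results.

- **One run attains $\Gamma$** (Theorem 4.3). If $\Gamma<\infty$, cross-regularization reaches expected excess risk $(1+\varepsilon)\Gamma\,\mathrm{OPT}+O(k\sigma^2/m)$ from any starting point, up to a geometrically decaying term. The constant depends only on $\kappa,K,\varepsilon$. The run needs a fresh validation batch at each of logarithmically many steps.
- **Subexponential search cannot beat $\Gamma$** (Theorem 4.4). Let $\Gamma'<\Gamma$, let $k$ be large, and let $d\ge2k$. Every black-box tuner with at most $e^{ck}$ queries has expected excess risk at least $\Gamma'\,\mathrm{OPT}+c\,d\sigma^2/m$ on some instance. A query may be a complete training run or a request for derivatives of all orders.

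Exact equivalence with cross-validation is therefore unattainable in general. Yet in this worst-case sense, exact hypergradients, population methods and Bayesian optimization cannot improve on the ratio of the simple Hessian-free rule. The upper bound comes from a property of its gradient decomposition: one step satisfies a descent inequality for all penalized objectives at once.

## 2 Background and Related Work

### 2.1 Validation-Gradient Optimization

Differentiating validation loss with respect to hyperparameters goes back at least to Bengio [2]. Several methods omit the inverse Hessian that this derivative contains, including T1–T2 [3], first-order DARTS [4], Jacobian-free backpropagation [5] and gradient-alignment reweighting [6]. They are commonly justified as approximations to the hypergradient. The decomposition studied here is due to [1, Section 3.3].

Complexity theory for nonconvex bilevel problems mainly concerns stationary points [7–9]. Xiao and Chen [10] obtain global convergence under Polyak–Łojasiewicz conditions on a penalty reformulation, and verify them for particular linear models. In general, cross-validation loss can fail to be quasiconvex even for ridge regression [11], and exact Lasso tuning is NP-hard [12]. We assume nothing about the landscape in the hyperparameters. To our knowledge, neither the global ratio (1) nor a matching lower bound was known.

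### 2.2 Statistical Learning Theory

Lecué and Mitchell [13] and Feng and Simon [14] prove oracle inequalities for continuous hyperparameter families. The latter obtain a leading constant arbitrarily close to one and a remainder of order $k/m$, up to logarithms. Related bounds hold for tuning across tasks [15]. These results concern a global minimizer of the empirical validation loss. Theorem 4.4 shows that such guarantees can require exponentially many training runs.

### 2.3 Operator Angles and Oracle Complexity

The threshold $(\sqrt\kappa-1)(\sqrt K-1)<2$ is classical as a condition for positivity of the Jordan product of two positive matrices [16, 17]. For $K=1$, the ratio $\Gamma=(\kappa+1)^2/(4\kappa)$ is the Kantorovich constant. For quadratic losses, the geometry behind (1) is that of the generalized Wielandt inequality [18].

We treat nonquadratic losses by combining interpolation inequalities, as in performance estimation [19]. Hiding a random direction from an oracle is also a classical technique [20]. Here it must be done with arbitrarily little loss in either condition number, against an algorithm that also sees the validation sample.

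## 3 Cross-regularization Method

### 3.1 General Framework

Fix the training data. Let $\mathcal L_{\rm train},R_1,\dots,R_k$ be differentiable functions on $\mathbb R^d$, and set

$$F_\lambda=\mathcal L_{\rm train}+\sum_{j=1}^k\lambda_jR_j .$$

Let $L(w)=\mathbb E_z\,\ell(w;z)$ be the population validation loss. Denote its minimizer by $w^*$ and the excess risk by $\mathcal E(w)=L(w)-L(w^*)$. We make three assumptions.

- **(A1)** The set $\Lambda$ of $\lambda\in\mathbb R^k$ for which $F_\lambda$ is $\mu$-strongly convex and $\beta$-smooth is nonempty. We write $\kappa=\beta/\mu$.
- **(A2)** $L$ is $1$-strongly convex and $K$-smooth. The constant $1$ only fixes the scale of $\ell$.
- **(A3)** The validation samples $z_1,\dots,z_m$ are i.i.d. and independent of the training data. For every $w$,
$$\mathbb E\nabla\ell(w;z)=\nabla L(w),\qquad \operatorname{Cov}\nabla\ell(w;z)\preceq(\sigma^2+\tau^2\mathcal E(w))I .$$

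For $\lambda\in\Lambda$, let $w_\lambda=\arg\min F_\lambda$. The benchmark is

$$\mathrm{OPT}=\inf_{\lambda\in\Lambda}\mathcal E(w_\lambda),$$

the value of exhaustive tuning over $\Lambda$ with unlimited validation data. The individual $R_j$ need not be convex or bounded, and the algorithm need not know $\Lambda$.

### 3.2 Gradient Decomposition

Let $P_t$ be the orthogonal projector onto $\operatorname{span}\{\nabla R_1(w_t),\dots,\nabla R_k(w_t)\}$. Let $\hat h_t$ be the average of $\nabla\ell(w_t;z)$ over $n_t$ fresh validation samples. The update is

$$w_{t+1}=w_t-\frac1\beta(I-P_t)\nabla\mathcal L_{\rm train}(w_t)-\eta P_t\hat h_t .\tag{2}$$

After $T$ steps we return the exponential moving average

$$\hat w=\sum_{t<T}\pi_tw_t,\qquad \pi_t\propto\gamma^{T-1-t},\qquad\sum_{t<T}\pi_t=1 .\tag{3}$$

This is the decomposition of [1] for $k$ regularizers, with the two updates applied simultaneously and the iterates averaged. The explicit split $w=(\rho,\theta)$ into regularization and model parameters is the case $R_j(w)=\rho_j$. The output is a model, and it need not equal any $w_\lambda$.

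### 3.3 L2 Regularization Analysis

A fixed point need not be a cross-validation optimum. In $\mathbb R^2$, take

$$\mathcal L_{\rm train}=\tfrac12(w_1^2+3w_2^2)-2w_1-4w_2,\qquad R=\tfrac12\|w\|^2,\qquad L=\tfrac12\|w-(\tfrac32,\tfrac12)\|^2 .$$

The ridge path is $w_\lambda=(2/(1+\lambda),\,4/(3+\lambda))$. At $\lambda=1$ it passes through $(1,1)$, where the training gradient is parallel to $\nabla R$ and the validation gradient is orthogonal to $\nabla R$. With exact gradients the method stays there, although $\frac{d}{d\lambda}L(w_\lambda)=\frac18$. So the equivalence stated in [1, Theorem 3.1] does not hold in general.

## 4 Theoretical Analysis

Two inequalities give the upper bound. A planar configuration on which the second is tight gives the lower bound. The proofs are in Appendix A.

**Lemma 4.1 (Simultaneous Descent).** Assume (A1)–(A3). For every $\lambda\in\Lambda$, the update (2) satisfies

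$$
\mathbb E[F_\lambda(w_{t+1})\mid w_t]\le F_\lambda(w_t)-\eta\langle\nabla F_\lambda(w_t),\nabla L(w_t)\rangle+\frac{\beta\eta^2}2\left(\|\nabla L(w_t)\|^2+\frac{k(\sigma^2+\tau^2\mathcal E(w_t))}{n_t}\right).
$$

This is the bound for a full, unprojected gradient step on the validation loss, except that the noise has dimension $k$ in place of $d$. Each $F_\lambda$ is bounded below, so the inner product cannot stay large on average. The next lemma converts this fact into a risk bound.

**Lemma 4.2 (Gradient Alignment).** Assume (A1), (A2) and $\Gamma<\infty$. For every $\lambda\in\Lambda$ and every $w$,

$$\mathcal E(w)\le\Gamma\,\mathcal E(w_\lambda)+\sqrt{\frac{\Gamma}{\mu\beta}}\;\langle\nabla F_\lambda(w),\nabla L(w)\rangle .$$

At a fixed point of the noiseless update, every $\nabla F_\lambda$ lies in the range of $P$, and $\nabla L$ is orthogonal to that range. Hence every fixed point has excess risk at most $\Gamma\,\mathrm{OPT}$.

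### 4.1 Statistical Rate

**Theorem 4.3 (Global Oracle Inequality).** Assume (A1)–(A3) and $\Gamma<\infty$. Fix $\varepsilon\in(0,1]$ and $\zeta\in(0,\frac12]$, and set

$$M=\sqrt{\kappa\Gamma},\qquad \eta=\frac{\varepsilon}{24MK},\qquad s=\frac{\varepsilon}{64(1+M(K-1))},\qquad\gamma=1-s\eta,$$

$$T=\left\lceil\frac{\log(1/\zeta)}{s\eta}\right\rceil,\qquad n_t=\left\lceil\max\left\{k\tau^2,\ \tfrac14ms\eta\,\gamma^{(T-1-t)/2}\right\}\right\rceil .$$

If $m\ge2T(1+k\tau^2)$, then (2)–(3) uses at most $m$ validation samples. For every $w_0$ and every $\lambda\in\Lambda$,

$$
\mathbb E\,\mathcal E(\hat w)\le(1+\varepsilon)\Gamma\,\mathcal E(w_\lambda)+\frac{1400\,M(1+M(K-1))}{\varepsilon}\cdot\frac{k\sigma^2}m+M\zeta\|w_0-w_\lambda\|^2 .\tag{4}
$$

The number of steps depends on neither $k$ nor $d$. For $K=1$ we have $M=(\kappa+1)/2$. The statistical term is then $O(\kappa k\sigma^2/(\varepsilon m))$, and $T=O(\kappa\varepsilon^{-2}\log(1/\zeta))$. For fixed $\varepsilon$, this is the usual iteration bound of gradient descent for a single $\lambda$.

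### 4.2 Optimality

A *tuner* is a randomized algorithm that knows the class parameters, sees all $m$ validation samples, and outputs any $\hat w\in\mathbb R^d$. It may make adaptive queries of two kinds.

- A *point query* $w$ returns the values and all derivatives at $w$ of $\mathcal L_{\rm train}$, of each $R_j$, and of $\ell(\cdot\,;z)$ for every $z$.
- A *training query* $\lambda$ returns $w_\lambda$ exactly.

Computation between queries is unrestricted.

**Theorem 4.4 (Optimal Ratio).** Fix $\kappa,K\ge1$ and a finite $\Gamma'$ with $0\le\Gamma'<\Gamma$. There is $c=c(\kappa,K,\Gamma')>0$ with the following property. Let $k\ge1/c$, $d\ge2k$, $m\ge1$ and $\sigma>0$. For every tuner making at most $e^{ck}$ queries, there is a $C^\infty$ instance of (A1)–(A3), with $\Lambda=\mathbb R^k$ and $\tau=0$, on which

$$\mathbb E\,\mathcal E(\hat w)\ge\Gamma'\,\mathrm{OPT}+c\,\frac{d\sigma^2}m .$$

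If $K\omega^2>1$, the instance can be chosen with $\mathrm{OPT}=0$.

On these instances, discarding the training data and fitting the validation set alone gives excess risk at most $d\sigma^2/(2m)$. Thus the achievable remainder jumps at the ratio $\Gamma$. Above $\Gamma$ it scales with the number of regularizers, and below $\Gamma$ it scales with the number of model parameters. For example, when $\kappa=4$, the optimal ratio is $25/16$ at $K=1$, is $4$ at $K=3$, and is infinite for $K\ge9$.

For $K=1$, the factor $\kappa$ in the statistical term is also necessary.

**Theorem 4.5 (Optimal Remainder).** There is an absolute constant $c>0$ with the following property. Let $K=1$, $\kappa\ge3$, $k\ge1/c$, $d\ge\kappa k$, $m\ge1$ and $\sigma>0$. For every tuner making at most $e^{ck}$ queries, there is an instance with $\mathrm{OPT}=0$ on which $\mathbb E\,\mathcal E(\hat w)\ge c\,\kappa k\sigma^2/m$.

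Both theorems use the parameter split $R_j=\rho_j$, which amounts to tuning the centre of a ridge penalty on $\rho$. Their training losses are nonquadratic and are accessed through queries. Section 5.3 gives a conditional counterpart for explicit quadratic penalties.

### 4.3 When the Ratio Is Close to One

The experiments in [1] show close agreement with cross-validation. Our analysis gives one sufficient condition for this. When $K=1$, the factor $\Gamma$ applies only to the gap between the regularized estimator and the Bayes estimator, apart from a term proportional to $\varepsilon$.

**Theorem 4.6 (Comparison with the Bayes Risk).** Let $K=1$ and fix $\ell$ and $\lambda$. Let $w^*$ and the training data be jointly random. Suppose that, conditionally on them, the hypotheses of Theorem 4.3 hold with $\lambda\in\Lambda$, and that $w^*$ and $w_\lambda$ have finite second moments. Let $w^\circ$ be the posterior mean of $w^*$ given all training and validation data. Put $\mathcal B=\mathbb E\,\mathcal E(w^\circ)$ and $\mathcal R=\mathbb E\,\mathcal E(w_\lambda)$. Then

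$$\mathbb E\,\mathcal E(\hat w)-\mathcal B\le\Gamma(\mathcal R-\mathcal B)+\varepsilon\Gamma\mathcal R+\frac{1400\,Mk\sigma^2}{\varepsilon m}+M\zeta\,\mathbb E\|w_0-w_\lambda\|^2 .$$

The algorithm uses neither the prior nor $\lambda$.

## 5 Regularization Examples

### 5.1 Norms, Noise and Augmentation in Least Squares

Let $\ell=\frac12(\langle w,x\rangle-y)^2$, and suppose the input covariance is known and nonsingular. Whitening gives $K=1$. Theorem 4.3 then applies for every $\kappa$, measured in the whitened coordinates.

Suppose that for all unit vectors $v$,

$$\mathbb E[(y-\langle w^*,x\rangle)^2\langle v,x\rangle^2]\le\sigma_0^2,\qquad \mathbb E\langle v,x\rangle^4\le C_4 .$$

By Cauchy–Schwarz, (A3) holds with $\sigma^2=2\sigma_0^2$ and $\tau^2=4C_4$. The linear model may be misspecified.

The $R_j$ can be group weight decays, spline roughness penalties, or losses on $k$ augmented datasets. Input noise is also covered. Injecting noise of variance $\lambda_j$ into a feature group $G_j$ adds $\frac12\lambda_j\|w_{G_j}\|^2$ to the expected training loss.

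### 5.2 Exact Hypergradients Can Do Worse

In $\mathbb R^2$, put $p_1=w_2$ and $p_2=w_2-w_1/30$. Take

$$\mathcal L_{\rm train}=\tfrac12(p_1-1)^2+\tfrac12(p_2-1)^2,\qquad R=\tfrac12(p_1^2+4p_2^2),\qquad L=\tfrac12\|w-(9,\tfrac45)\|^2 .$$

Then

$$w_\lambda=\left(\frac{90\lambda}{(1+\lambda)(1+4\lambda)},\ \frac1{1+\lambda}\right),\qquad w_{1/4}=w^* .$$

The excess risk is $0.045$ at $\lambda=1$ and exceeds $\frac12$ at $\lambda=\frac12$ and $\lambda=2$. Exact hypergradient flow started at $\lambda=1$ therefore stays in $(\frac12,2)$, where the excess risk is at least $\frac12(\frac45-\frac23)^2$. Its approximation ratio is infinite. Given the same exact gradients, the output of cross-regularization converges geometrically to $w^*$ from every starting point, by Theorem 4.3.

### 5.3 Explicit Quadratic Penalties

We use the following form of the tensor PCA conjecture [21, 22]. Fix any order $J\ge5$. Let $v$ be uniform on $\{\pm p^{-1/2}\}^p$, let $W^*=p^{J/4-1}v^{\otimes J}$, and let $Z$ have i.i.d. standard Gaussian entries. Then no polynomial-time algorithm given $Y=W^*+Z$ finds a tensor within Frobenius distance $\|W^*\|/2$ of $W^*$ with probability tending to one.

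**Proposition 5.1 (Polynomial-Time Tuning).** Consider explicitly given instances with

$$\mathcal L_{\rm train}=\tfrac12\|w-\bar z\|^2,\qquad R_j=\tfrac12w^\top A_jw,\quad A_j\succeq0,\qquad \ell=\tfrac12\|w-z\|^2,\quad z\sim N(w^*,\sigma^2I).$$

Assume the conjecture, and fix $\varepsilon\in(0,1)$ and $C>0$. No polynomial-time algorithm guarantees

$$\mathbb E\,\mathcal E(\hat w)\le\kappa^{1-\varepsilon}k^C\left(\mathcal E(w_\lambda)+\sigma^2/m\right)\quad\text{for all }\lambda\in\Lambda\cap\mathbb R_+^k .$$

Under this conjecture, the exponent of $\kappa$ in Theorem 4.3 with $K=1$ is optimal even for multi-penalty ridge estimation. We do not claim that the exact constant $\Gamma$ is optimal in this subclass.

## 6 Conclusion

For smooth strongly convex losses, $\Gamma$ is the optimal approximation ratio for black-box tuning with subexponentially many queries and a validation cost independent of the model dimension. Whenever $\Gamma$ is finite, one run of cross-regularization comes arbitrarily close to it.

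The results do not cover nonsmooth penalties or neural networks. The proof of Lemma 4.1 uses no convexity, so an extension to smooth nonconvex models could keep that lemma and would need substitutes for the convexity arguments that follow it.

## Impact Statement

This work is theoretical. It identifies conditions under which further tuning computation cannot improve the worst-case approximation ratio, which may help avoid unnecessary hyperparameter searches.

## Appendix A: Theoretical Analysis

We use two standard inequalities [23, Theorems 2.1.5 and 2.1.12]. If $f$ is convex and $\beta$-smooth, then

$$f(u)\ge f(w)+\langle\nabla f(w),u-w\rangle+\frac1{2\beta}\|\nabla f(u)-\nabla f(w)\|^2 .\tag{5}$$

If $f$ is also $\mu$-strongly convex, then

$$\left\|\nabla f(w)-\nabla f(u)-\tfrac{\beta+\mu}2(w-u)\right\|\le\tfrac{\beta-\mu}2\|w-u\| .\tag{6}$$

The definition of $\omega$ gives

$$\frac{2\omega}{1+\omega^2}=\frac{\beta-\mu}{\beta+\mu},\qquad\frac{1-\omega^2}{1+\omega^2}=\frac{2\sqrt{\mu\beta}}{\beta+\mu}.\tag{7}$$

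Throughout, $q=(1-K\omega^2)/(1+K\omega^2)$, so that $\Gamma=q^{-2}$ when $q>0$.

### A.1 Simultaneous Descent

*Proof of Lemma 4.1.* Drop the index $t$. Put $Q=I-P$, $g=\nabla F_\lambda(w)$ and $h=\nabla L(w)$. Since $Q\nabla R_j(w)=0$ for all $j$, we have $Q\nabla\mathcal L_{\rm train}(w)=Qg$, whatever the value of $\lambda$. The two parts of the step are orthogonal, so smoothness gives

$$F_\lambda(w^+)\le F_\lambda(w)-\frac{\|Qg\|^2}{2\beta}-\eta\langle g,P\hat h\rangle+\frac{\beta\eta^2}2\|P\hat h\|^2 .$$

The batch is fresh and $\operatorname{rank}P\le k$. Conditionally on $w$, therefore,

$$\mathbb E\hat h=h,\qquad\mathbb E\|P\hat h\|^2\le\|Ph\|^2+k(\sigma^2+\tau^2\mathcal E(w))/n .$$

Finally, Young's inequality gives

$$-\eta\langle g,Ph\rangle=-\eta\langle g,h\rangle+\eta\langle Qg,Qh\rangle\le-\eta\langle g,h\rangle+\frac{\|Qg\|^2}{2\beta}+\frac{\beta\eta^2}2\|Qh\|^2 .$$

Combine these bounds and use $\|Ph\|^2+\|Qh\|^2=\|h\|^2$. ∎

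### A.2 Gradient Alignment

*Proof of Lemma 4.2.* Translate so that $w^*=0$ and $L(0)=0$. Write $u=w_\lambda$, $x=w-u$, $g=\nabla F_\lambda(w)$ and $h=\nabla L(w)$. We have $0<q\le1$. Put $p=1+q$ and $\alpha=p(1-\omega^2)$. Then

$$1-q=pK\omega^2,\qquad 2q=p(1-K\omega^2)\le\alpha,\qquad 2q+p(K-1)=\alpha K .\tag{8}$$

**Step 1 (Interpolation).** The function $G=L-\frac12\|\cdot\|^2$ is convex and $(K-1)$-smooth, with $G(0)=0$ and $\nabla G(0)=0$. Write $\nabla G(w)=(K-1)y$ and $\nabla G(u)=(K-1)y'$. If $K=1$, then $G=0$ and we take $y=y'=0$. By (5),

$$
\begin{aligned}
G(u)&\ge G(w)-(K-1)\langle y,x\rangle+\tfrac{K-1}2\|y'-y\|^2,\\
G(u)&\ge\tfrac{K-1}2\|y'\|^2,\\
G(w)&\ge\tfrac{K-1}2\|y\|^2 .
\end{aligned}
$$

Add these with weights $q$, $1-q$ and $q(1-q)$. Since $q\|y'-y\|^2+(1-q)\|y'\|^2\ge q(1-q)\|y\|^2$, we obtain

$$G(u)-q^2G(w)\ge-q(K-1)\langle y,\,x-(1-q)y\rangle .\tag{9}$$

**Step 2 (Factorization).** Set $v=w-y$ and $r=x-pv-(1-q)y$. Then $w=y+v$, $h=v+Ky$ and $u=q(y-v)-r$. Hence

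$$\tfrac12\|u\|^2-\tfrac{q^2}2\|w\|^2=-2q^2\langle y,v\rangle+q\langle v-y,r\rangle+\tfrac12\|r\|^2 .$$

The right side of (9) equals $-q(K-1)\langle y,pv+r\rangle$. Adding (9) to the last identity and using (8),

$$
\begin{aligned}
\mathcal E(u)-q^2\mathcal E(w)&\ge-q\alpha K\langle y,v\rangle+q\langle v-Ky,r\rangle+\tfrac12\|r\|^2\\
&=\frac q\alpha\langle r-\alpha Ky,\ r+\alpha v\rangle+\left(\frac12-\frac q\alpha\right)\|r\|^2 .
\end{aligned}
$$

By (8), the last term is nonnegative. Also by (8), $r-\alpha Ky=x-ph$ and $r+\alpha v=x-p\omega^2h$. Therefore

$$
\begin{aligned}
\mathcal E(u)-q^2\mathcal E(w)&\ge\frac q\alpha\left(\|x\|^2+p^2\omega^2\|h\|^2-p(1+\omega^2)\langle x,h\rangle\right)\\
&\ge-q\,\frac{1+\omega^2}{1-\omega^2}\left(\langle x,h\rangle-\frac{2\omega}{1+\omega^2}\|x\|\|h\|\right).
\end{aligned}
$$

**Step 3 (The training objective).** Since $\nabla F_\lambda(u)=0$, relations (6) and (7) show that the last bracket is at most $2\langle g,h\rangle/(\beta+\mu)$. Using (7) again,

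$$\mathcal E(u)-q^2\mathcal E(w)\ge-q\langle g,h\rangle/\sqrt{\mu\beta}.$$

Divide by $q^2$. ∎

### A.3 Statistical Analysis

*Proof of Theorem 4.3.* We have $\sum_{j\ge0}\gamma^{j/2}\le2/(s\eta)$. Hence $\sum_tn_t\le T(1+k\tau^2)+m/2\le m$.

Fix $\lambda\in\Lambda$, put $u=w_\lambda$, and define

$$\Delta_t=\mathbb EF_\lambda(w_t)-F_\lambda(u),\qquad A_t=\mathbb E\langle\nabla F_\lambda(w_t),\nabla L(w_t)\rangle,\qquad D_t=\mathbb E\,\mathcal E(w_t).$$

These are finite, because the iterates have finite second moments by induction.

**Step 1 (One step).** We have $\|\nabla L\|^2\le2K\mathcal E$ and $n_t\ge k\tau^2$. Lemma 4.1 thus gives

$$\Delta_{t+1}\le\Delta_t-\eta A_t+\frac{\beta\eta^2}2\left(3KD_t+\frac{k\sigma^2}{n_t}\right).\tag{10}$$

**Step 2 (The training gap).** With $x,g,h$ as in A.2, inequality (5) and Young's inequality give

$$F_\lambda(w)-F_\lambda(u)\le\langle g,x\rangle-\frac{\|g\|^2}{2\beta}\le\langle g,h\rangle+\frac\beta2\|x-h\|^2 .$$

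Write $x-h=(w^*-u)+(w-w^*-h)$. The first term has squared norm at most $2\mathcal E(u)$. In the notation of A.2 the second is $-\nabla G(w)$, whose squared norm is at most $2(K-1)G(w)\le2(K-1)\mathcal E(w)$. Hence

$$\Delta_t\le A_t+2\beta\big(\mathcal E(u)+(K-1)D_t\big).\tag{11}$$

**Step 3 (Averaging).** In (10), write $\Delta_t=\gamma\Delta_t+s\eta\Delta_t$ and apply (11) to the second part. With $b_0=2s(K-1)+\frac32K\eta$, this gives

$$\Delta_{t+1}\le\gamma\Delta_t-\eta(1-s)A_t+\eta\beta\left(2s\,\mathcal E(u)+b_0D_t+\frac{\eta k\sigma^2}{2n_t}\right).$$

Let $W=\sum_{j<T}\gamma^j$. Since $\gamma^T\le\zeta\le\frac12$, we have $W\ge1/(2s\eta)$. Consequently

$$\sum_t\frac{\pi_t}{n_t}\le\frac{4}{Wms\eta}\sum_{j\ge0}\gamma^{j/2}\le\frac{16}{ms\eta},\qquad\frac{\gamma^T\Delta_0}{\eta W}\le\beta s\zeta\|w_0-u\|^2 .$$

Put $A=\sum_t\pi_tA_t$ and $D=\sum_t\pi_tD_t$. Unroll the recursion, use $\Delta_T\ge0$, and divide by $\eta W$:

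$$(1-s)A\le\beta\big(2s\,\mathcal E(u)+b_0D+N\big),\qquad N=\frac{8k\sigma^2}{sm}+s\zeta\|w_0-u\|^2 .$$

The right side is nonnegative, and $s\le\frac12$. Moreover $q\le(1-\omega^2)/(1+\omega^2)\le2/\sqrt\kappa$, so $M\le2\Gamma$. The choices of $s$ and $\eta$ give $4Ms\le\varepsilon\Gamma/8$ and $2Mb_0\le\varepsilon/4$. Hence

$$\frac M\beta A\le\frac\varepsilon8\Gamma\,\mathcal E(u)+\frac\varepsilon4D+2MN .\tag{12}$$

**Step 4 (Conclusion).** Averaging Lemma 4.2 gives $D\le\Gamma\mathcal E(u)+(M/\beta)A$. Together with (12), this yields

$$D\le\left(1+\tfrac\varepsilon2\right)\Gamma\,\mathcal E(u)+\tfrac83MN .\tag{13}$$

By convexity, $\mathbb E\,\mathcal E(\hat w)\le D$. Substituting the value of $s$ gives (4). ∎

*Proof of Theorem 4.6.* Let all expectations include $w^*$ and the training data. Inequalities (12) and (13) remain valid, with $\mathcal R$ in place of $\mathcal E(u)$ and with $N$ replaced by its mean.

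The vectors $w_t$, $w_\lambda$ and $\nabla F_\lambda(w_t)$ are functions of the data, and $\nabla L(w)=w-w^*$. Conditioning on the data gives

$$A_t=\mathbb E\langle\nabla F_\lambda(w_t),w_t-w^\circ\rangle,\qquad D_t-\mathcal B=\tfrac12\mathbb E\|w_t-w^\circ\|^2,\qquad\mathcal R-\mathcal B=\tfrac12\mathbb E\|w_\lambda-w^\circ\|^2 .$$

For each realization of the data, apply Lemma 4.2 to the loss $\frac12\|w-w^\circ\|^2$. Averaging gives

$$D-\mathcal B\le\Gamma(\mathcal R-\mathcal B)+(M/\beta)A .$$

Substituting (13) into (12) bounds the last term by $\frac\varepsilon2\Gamma\mathcal R+\frac83MN$. Conclude as before. ∎

### A.4 Lower Bounds

We first find a planar problem in which the origin loses exactly the factor $q^{-2}$. We then hide that plane in $\mathbb R^d$.

**Lemma A.1 (Extremal Plane).** Suppose $K\omega^2\le1$, and let $a,b$ be an orthonormal basis of a plane. There are symmetric operators $H,V$ on the plane, with spectra $\{\mu,\beta\}$ and $\{1,K\}$, that have the following property. For every $y_2>0$, the loss $L(w)=\frac12w^\top Vw-y_2\langle b,w\rangle$ admits a point $u$ with

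$$Hu\in\operatorname{span}(a),\qquad\mathcal E(u)=q^2\mathcal E(0).$$

The same holds if $V$ is multiplied by a positive constant.

*Proof.* Choose orthonormal coordinates in which $a$ and $b$ are positive multiples of $(1,-\omega)$ and $(\omega,1)$. Take

$$V=\begin{pmatrix}1&0\\0&K\end{pmatrix},\qquad H=\frac12\begin{pmatrix}\beta+\mu&\mu-\beta\\\mu-\beta&\beta+\mu\end{pmatrix}.$$

By homogeneity we may assume $y_2b=K(\omega,1)$, so that $w^*=(K\omega,1)$. Let $u=(1+q)K\omega\,(1,\omega)$. By (7), $H(1,\omega)^\top=\sqrt{\mu\beta}\,(1,-\omega)^\top$, so $Hu\in\operatorname{span}(a)$. Also $u-w^*=q(K\omega,-1)$, which gives $\mathcal E(u)=q^2\mathcal E(0)$. Scaling $V$ rescales $u$ and $w^*$ by a common factor. ∎

**Lemma A.2 (Slow Cutoff).** For every $\nu>0$ there is $\xi\in(0,1/e]$ with the following property. Let $\Pi$ be an orthogonal projector, let $S=\Pi S\Pi$ be symmetric, and let $\iota>0$. There is a $C^\infty$ function $B_S$ such that:

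1. $B_S=0$ near every $w$ with $\|\Pi w\|\le\xi\|w\|$.
2. $B_S=\frac12w^\top Sw$ near every $w$ with $\Pi w=w$ and $\|w\|\ge\iota$.
3. For every $w$ there is $\chi\in[0,1]$ with $\|\nabla^2B_S(w)-\chi S\|\le\nu\|S\|$.

*Proof.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Let $C_0$ bound its first two derivatives in absolute value. Put $J=\max\{1,18C_0/\nu\}$ and $\xi=e^{-J}$. Define

$$\psi(w)=\log\frac{\|\Pi w\|^2}{\iota^2+\|w\|^2},\qquad B_S(w)=\tfrac12w^\top Sw\;\chi_0(\psi(w)/J),$$

with $B_S=0$ where $\Pi w=0$.

The function vanishes on the open set $\{\|\Pi w\|^2<\xi^2(\iota^2+\|w\|^2)\}$. This proves smoothness and property 1. At the points in property 2 we have $\psi\ge-\log2>-J$, which proves that property.

For property 3, let $n=\|\Pi w\|>0$. Direct differentiation gives $\|\nabla\psi\|\le4/n$ and $\|\nabla^2\psi\|\le4/n^2$. Also $\|Sw\|\le\|S\|n$ and $|w^\top Sw|\le\|S\|n^2$. By the product rule,

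$$\|\nabla^2B_S-\chi_0(\psi/J)S\|\le C_0\|S\|\left(\frac8J+\frac8{J^2}+\frac2J\right)\le\nu\|S\| .\qquad∎$$

The conclusions remain true if $\xi$ is decreased.

**The random instances.** Write $w=(\rho,\theta)\in\mathbb R^k\times\mathbb R^{d-k}$, where $d\ge2k$, and take $R_j(w)=\rho_j$. Draw independent uniform unit vectors $a$ in the first block and $b$ in the second. Let $\Pi$ be the projector onto their span. Call $w$ *blind* if

$$|\langle a,\rho\rangle|\le\xi\|\rho\|\quad\text{and}\quad|\langle b,\theta\rangle|\le\xi\|\theta\| .$$

Blind points satisfy $\|\Pi w\|\le\xi\|w\|$. They stay blind when the two blocks are rescaled separately.

For fixed numbers $y_1,y_2$, the validation model is

$$\ell(w;z)=\Phi(w)-\langle z,w\rangle,\qquad z\sim N(y,\sigma^2I),\qquad y=y_1a+y_2b .$$

It satisfies (A3) with $\tau=0$.

**Lemma A.3 (Blind Runs).** Suppose that $\mathcal L_{\rm train}$ is strongly convex, and that $\Phi$ is $1$-strongly convex and $K$-smooth. Suppose that near every blind point they agree with two fixed positive definite quadratic forms that do not depend on $a,b$. Assume $K\xi^2\le1$. If a tuner makes at most $N$ queries and $2(N+1)\le e^{k\xi^2/4}$, then $\mathcal E(\hat w)\ge(1-K\xi^2)\mathcal E(0)$ except with probability at most

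$$\delta=\frac{2my_1^2/\sigma^2+3}{\xi^2k}+\frac{2my_2^2/\sigma^2+3}{\xi^2(d-k)} .$$

*Proof.* **Step 1 (Reference run).** Run the tuner on the true samples, but answer its queries using the two quadratic forms. Record each point query, the answer to each training query, and the output. These at most $N+1$ points depend on $a,b$ only through the samples.

If all recorded points are blind, the true run coincides with this run, by induction on the queries. Indeed, derivatives at a blind point agree. If a reference minimizer is blind, the true $\nabla F_\lambda$ vanishes there, so it is the true $w_\lambda$.

**Step 2 (Change of measure).** Let $E_a$ be the event that some recorded point violates the first blindness condition. Let $\mathbb P$ be the joint law of $a$, $b$, the samples and the tuner's randomness. Let $\mathbb Q$ be the same law with the mean of the samples changed to $y_2b$.

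Under $\mathbb Q$, the vector $a$ is independent of the recorded points. For a unit vector $e\in\mathbb R^k$, the cap $\{\langle a,e\rangle\ge\xi\}$ has probability at most $e^{-k\xi^2/2}$ [24, Lemma 2.2]. Hence

$$\mathbb Q(E_a)\le2(N+1)e^{-k\xi^2/2}\le e^{-k\xi^2/4}.$$

We have $\mathrm{KL}(\mathbb P\|\mathbb Q)=my_1^2/(2\sigma^2)$. The data-processing inequality gives

$$\mathbb P(E_a)\log\frac1{\mathbb Q(E_a)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2 .$$

So $\mathbb P(E_a)$ is at most the first term of $\delta$. The same argument for $b$, using $d-k\ge k$, gives the second term.

**Step 3 (Blind outputs).** The origin is blind, so $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Therefore $\frac12\|w\|^2\le\Phi(w)\le\frac K2\|w\|^2$. The upper bound gives

$$\mathcal E(0)=-\min L\ge\frac{\|y\|^2}{2K}.\tag{14}$$

For blind $\hat w$, the lower bound gives

$$L(\hat w)\ge\tfrac12\|\hat w\|^2-\xi\|y\|\|\hat w\|\ge-\tfrac12\xi^2\|y\|^2\ge-K\xi^2\mathcal E(0).$$

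Since $\mathcal E(\hat w)=L(\hat w)+\mathcal E(0)$, the claim follows. ∎

*Proof of Theorem 4.4.* **Step 1 (Room for the cutoff).** Choose intervals $[\mu_1,\beta_1]\subseteq[\mu,\beta]$ and $[\mu_2,\beta_2]\subseteq[1,K]$. Each is to lie in the interior of its containing interval, unless that interval is a single point. Let $q_1$ be the value of $q$ for the condition numbers $\beta_1/\mu_1$ and $\beta_2/\mu_2$.

Since $\Gamma'<\Gamma$, continuity allows a choice with $q_1\ge0$ and $\Gamma'q_1^2\le1-2\epsilon_0$, for some $\epsilon_0\in(0,\frac12]$. If $K\omega^2>1$, we can and do arrange $q_1=0$.

**Step 2 (The instance).** Apply Lemma A.1 in the plane of $a,b$, to obtain $H$ and $V$ with spectra $\{\mu_1,\beta_1\}$ and $\{\mu_2,\beta_2\}$. Extend both by zero on the orthogonal complement. Set

$$\mathcal L_{\rm train}=\tfrac{\mu_1}2\|w\|^2+B_{H-\mu_1\Pi},\qquad\Phi=\tfrac{\mu_2}2\|w\|^2+B_{V-\mu_2\Pi},\qquad y_1=0,\qquad y_2=\sqrt{c_0d\sigma^2/m}.$$

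For $\chi\in[0,1]$, the spectrum of $\mu_1I+\chi(H-\mu_1\Pi)$ lies in $[\mu_1,\beta_1]$. The analogous statement holds for $V$. By property 3 of Lemma A.2, a sufficiently small $\nu$ ensures (A1) with $\Lambda=\mathbb R^k$, and also (A2). If a containing interval is a single point, the corresponding cutoff term is zero and needs no room.

Take $\iota$ smaller than the norm of the planar minimizer of $L$, and smaller than $\|u\|$ if the point $u$ of Lemma A.1 is nonzero. This choice does not affect $\xi$. By property 2, the planar minimizer is the global minimizer $w^*$, and the values and gradients at $w^*$ and $u$ are those of the planar problem.

In particular, $\nabla\mathcal L_{\rm train}(u)=Hu$ lies in the first block. So $u=w_\lambda$ for some $\lambda\in\mathbb R^k$, and

$$\mathrm{OPT}\le q_1^2\,\mathcal E(0).$$

The number $\mathcal E(0)$ does not depend on $a,b$.

**Step 3 (The bound).** Decrease $\xi$ so that $K\xi^2\le\epsilon_0/2$. In Lemma A.3 we have $\delta\le(4c_0+6/k)/\xi^2$. Choose $c_0$ and $c$ small enough that $\delta\le\epsilon_0/2$ whenever $k\ge1/c$. Require also $c\le\xi^2/12$, so that $2(e^{ck}+1)\le e^{3ck}\le e^{k\xi^2/4}$.

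Averaged over $a,b$, the expected excess risk is then at least $(1-\epsilon_0)\mathcal E(0)$. For some fixed $a,b$, it follows from (14) that

$$\mathbb E\,\mathcal E(\hat w)-\Gamma'\,\mathrm{OPT}\ge\epsilon_0\,\mathcal E(0)\ge\frac{\epsilon_0c_0}{2K}\cdot\frac{d\sigma^2}m .$$

Decrease $c$ once more if necessary. All choices are unaffected by a common rescaling of $\mu$ and $\beta$, so $c$ depends only on $\kappa,K,\Gamma'$. ∎

*Proof of Theorem 4.5.* Take $\Phi=\frac12\|w\|^2$, so that $w^*=y$. Let $S=-\frac14(ab^\top+ba^\top)$ and $f=\frac12\|w\|^2+B_S$, with $\nu=1$. Then $\xi$ is an absolute constant, and $\frac12I\preceq\nabla^2f\preceq\frac32I$. Put

$$\Sigma=\operatorname{diag}\left(\tfrac{2\beta}3I_k,\ 2\mu I_{d-k}\right),\qquad\mathcal L_{\rm train}(w)=f(\Sigma^{1/2}w).$$

Since $\kappa\ge3$, the Hessian of $\mathcal L_{\rm train}$ lies between $\mu I$ and $\beta I$. Near blind points, $\mathcal L_{\rm train}=\frac12w^\top\Sigma w$.

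Let $y=\iota\,\Sigma^{-1/2}(a+b/4)$, with the cutoff scale $\iota$ chosen so that $y_1^2=c_0k\sigma^2/m$. Then $y_2^2=\kappa y_1^2/48$. By property 2 of Lemma A.2,

$$\nabla f\big(\iota(a+b/4)\big)=\tfrac{15}{16}\iota\,a .$$

So $\nabla\mathcal L_{\rm train}(w^*)$ lies in the first block, and $\mathrm{OPT}=0$.

Since $d-k\ge2\kappa k/3$, Lemma A.3 gives $\delta\le(3c_0+6/k)/\xi^2$. For small absolute constants $c_0$ and $c$, we have $\delta\le\frac12$ and the query condition holds. For some $a,b$, therefore,

$$\mathbb E\,\mathcal E(\hat w)\ge\frac{1-\xi^2}2\cdot\frac{y_2^2}2=\frac{(1-\xi^2)c_0}{192}\cdot\frac{\kappa k\sigma^2}m .\qquad∎$$

### A.5 Reduction from Tensor PCA

*Proof of Proposition 5.1.* Suppose such an algorithm exists. Fix an integer $J\ge2(C+5)/\varepsilon$, and put $d=m=p^J$ and $w^*=W^*$.

**Step 1 (Data).** Given $Y$, draw independent standard Gaussian tensors $G_1,\dots,G_{2d}$, with average $\bar G$. Set $z_i=Y+\sqrt{2d}\,(G_i-\bar G)$. Given $v$, these are jointly Gaussian and uncorrelated, with common law $N(w^*,2dI)$. Let $\bar z$ be the average of the first $d$ of them, and use the rest for validation. Then $\sigma^2/m=2$ and $\bar z\sim N(w^*,2I)$.

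**Step 2 (Penalties).** Let $W_{i:j}$ be the slice of $W$ whose $i$-th index equals $j$. Use the $k=2(p-1)$ penalties

$$R_{j,\pm}(W)=\frac12\sum_{i=1}^J\|W_{i:j}\mp W_{i:j+1}\|^2,\qquad1\le j<p .$$

They do not depend on $v$.

Consider the hyperparameter $\lambda$ that gives weight $p^2\sqrt d$ to $R_{j,\operatorname{sign}(v_jv_{j+1})}$ for each $j$, and weight zero to the other penalties. The Hessian of $F_\lambda$ is $H=I+p^2\sqrt d\,\mathsf L$, where $\mathsf L$ is the Laplacian of the grid $\{1,\dots,p\}^J$ conjugated by the signs of $v^{\otimes J}$. The kernel of $\mathsf L$ is spanned by $w^*$, and its other eigenvalues lie in $[4/p^2,4J]$.

So $\lambda\in\Lambda$ for $\mu=1$ and $\beta=1+4Jp^2\sqrt d$. Since $w_\lambda-w^*=H^{-1}(\bar z-w^*)$,

$$\mathbb E\,\mathcal E(w_\lambda)=\operatorname{tr}H^{-2}\le1+\frac{d}{16d}\le2 .$$

**Step 3 (Recovery).** Average the assumed guarantee over $\bar z$. This gives

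$$\mathbb E\|\hat w-w^*\|^2=O\left(p^{C+2+J(1-\varepsilon)/2}\right)=O(p^{J/2-3}),$$

whereas $\|w^*\|^2=p^{J/2-2}$. By Markov's inequality, $\|\hat w-w^*\|\le\|w^*\|/2$ with probability tending to one. The reduction takes polynomial time for fixed $J$, which contradicts the conjecture. ∎
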